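\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\En}{\mathrm{En}}
\newcommand{\Cong}{\mathrm{Cong}}
\newcommand{\Area}{\mathrm{Area}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{Energy Determines Congestion in Spatial Layouts of Bounded-Degree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spatial computer model charges each message for the distance it travels on a two-dimensional processor grid. The total charge, called \emph{energy}, does not record how many messages share a link. We prove that, for graphs of bounded degree, energy nevertheless determines the optimal congestion up to constant factors. For a single $n$-vertex graph without isolated vertices, let every vertex occupy a disc, and maximize over the disc sizes the ratio of the minimum energy to the square root of the total disc area. Up to constants, this value divided by $\sqrt n$ is the optimal congestion on a mesh with a sufficiently large linear number of processors. For degree at most four, its square is the optimal VLSI area. For a class closed under subgraphs, no disc sizes are needed: the worst-case energy per vertex and the worst-case congestion have the same order. We use this equivalence to lay out every bounded-degree graph that excludes a fixed minor with congestion and energy per vertex $O(\sqrt{\log n}\log\log n)$, whereas separators give $O(\log n)$. Some planar graphs need $\Omega(\sqrt{\log n})$. Our proofs establish that these layouts exist; we do not bound the time needed to compute them.
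\end{abstract}

\section{Introduction}

On wafer-scale processors and reconfigurable arrays, the cost of a sparse computation depends on where its data lie. The spatial computer model~\cite{spatial} expresses this dependence by \emph{energy}, the total distance traveled by all messages. Baumann et al.~\cite{trees} showed that a bounded-degree tree can be stored so that one exchange of messages between neighbors takes linear energy. They built low-depth tree algorithms on this \emph{local messaging} kernel and proposed extending the approach to other sparse workloads.

Their work leaves two questions. The first concerns the model. Energy is motivated in~\cite{trees} partly as an indicator of congestion, but it only measures the average load of a link. A bound on the average is much easier to prove than a bound on every link, and one would like to know what is lost. The second question is how far beyond trees low-energy layouts extend.

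We answer the first question up to constant factors for local messaging on all bounded-degree graphs. We then use the answer to settle the second, up to a factor $\log\log n$, for the bounded-degree graphs of every minor-closed class.

\subsection{Methodology}

Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree at most a constant $\Delta\ge2$. Its \emph{energy} $\En(G)$ is the minimum, over injective maps $V\to\Z^2$, of the sum of the Manhattan lengths of the edges. This is the cost of sending one message along every edge.

An \emph{embedding} in the $N\times N$ mesh assigns distinct processors to the vertices and a mesh path to every edge. We write $\Cong_N(G)$ for the minimum, over embeddings, of the largest number of paths on one link. For $\Delta\le4$, the \emph{VLSI area} $\Area(G)$ is the least number of points of a rectangular grid that admits an embedding by edge-disjoint paths, none passing through another vertex~\cite{thompson}.

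For a single graph, $\En(G)$ cannot determine congestion. The disjoint union of an $n$-vertex path and an expander on $n^{2/3}$ vertices has energy $O(n)$. By the usual bisection argument, its congestion on a mesh with $O(n)$ processors is $\Omega(n^{1/6})$. The expander goes unnoticed because it occupies little space.

We therefore let vertices have sizes. For $\rho:V\to[0,\infty)$, a \emph{packing} is a map $p:V\to\R^2$ for which the open discs $B(p(v),\rho_v)$ are pairwise disjoint. A disc of radius zero is empty and imposes no constraint. Define
\[
\Lambda(\rho)=\min_{p}\sum_{uv\in E}|p(u)-p(v)|,\qquad
E^*(G)=\sup_{\rho\ne0}\frac{\Lambda(\rho)}{\|\rho\|_2},
\]
where $p$ ranges over packings. Thus $\Lambda(\rho)$ is, up to the choice of norm, the energy of local messaging when $v$ occupies an area proportional to $\rho_v^2$. Neither definition involves routes, and edges may overlap freely.

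\subsection{Limitations of State-of-the-Art}

\subsubsection*{Spatial tree layouts} The light-first order of~\cite{trees} gives linear energy for trees. Its analysis uses subtree sizes and bounds the total length only.

\subsubsection*{Separators} Leiserson~\cite{leiserson} and Valiant~\cite{valiant} obtained area $O(n\log^2n)$ from recursive separators of size $O(\sqrt n)$. Matsubayashi~\cite{matsubayashi} obtained congestion $O(\log n)$ on a mesh of linear size for bounded-degree graphs that excludes a fixed minor, and $O(1)$ for bounded treewidth. These are the best published bounds that we know. Separator sizes alone cannot give more: Leighton~\cite{leighton} showed that the mesh of trees has $O(\sqrt n)$-separators and area $\Omega(n\log^2n)$. His lower bound for planar graphs is $\Omega(n\log n)$.

\subsubsection*{Bifurcators} Bhatt and Leighton~\cite{bhatt} characterized the area of every graph by its optimal recursive decomposition, within a factor $O(\log^2 n)$. This corresponds to a factor $O(\log n)$ in congestion, which is too coarse to distinguish trees from planar graphs.

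\subsubsection*{Placement} Approximation algorithms for total edge length go back to Hansen~\cite{hansen}. Practical placers reduce congestion by enlarging the cells in crowded regions and minimizing wire length again~\cite{brenner}. We know of no earlier constant-factor relation between such placement problems and optimal congestion.

\subsection{Key Insights and Contributions}

Our main result is a min--max characterization (Theorem~\ref{thm:single}). If $G$ has no isolated vertices and $N\ge C_0\sqrt n$, where $C_0$ depends only on $\Delta$, then
\[
\Cong_N(G)=\Theta\big(1+E^*(G)/N\big).
\]
For $\Delta\le4$, also $\Area(G)=\Theta(E^*(G)^2)$. Hence every lower bound on congestion or area is, up to a constant, an energy lower bound for some choice of vertex sizes.

For a class of bounded-degree graphs that is closed under subgraphs, uniform sizes suffice (Theorem~\ref{thm:class}). The worst-case energy per vertex has the same order as the worst-case congestion on a mesh of side $\lceil C_0\sqrt n\rceil$. In particular, such a class has linear energy if and only if it has constant congestion.

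The proof starts from a low-energy placement, in which only a small part of the plane can be overloaded. We remove the subgraphs located there and lay them out recursively. The difficulty is to put them back, since they need more room than they had and come in many sizes. We show that any finite set of points can be \emph{inflated} into discs of prescribed radii, without crowding the rest of the drawing, at a cost proportional to the total area of the discs.

The equivalence lets us improve congestion by analytic arguments that control only an average. For bounded-degree graphs that exclude a fixed minor, we obtain congestion $O(\sqrt{\log n}\log\log n)$ on a mesh of linear size (Theorem~\ref{thm:minor}). A separator layout pays for each of $\log n$ scales in turn. We make the displacements at different scales orthogonal, so that their \emph{squares} add. The bound is optimal up to the factor $\log\log n$, even for energy (Theorem~\ref{thm:lower}).

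Several ingredients have precedents. Our decomposition follows Calder\'on, Zygmund and Whitney~\cite{stein}. Stretching small planar sets by Lipschitz maps is studied in~\cite{matousek,fischer}. The displacement of vertices in a subspace that preserves linear constraints is inspired by discrepancy algorithms~\cite{bansal,lovett}, and trading Gaussian variance for displacement by stochastic localization~\cite{eldan}. Our smooth test functions adapt those of Kelner et al.~\cite{klpt}.

\subsection{Limitations of the Proposed Approach}

We prove that layouts exist and give no efficient algorithm for finding them or for evaluating $E^*(G)$. Constants depend on $\Delta$ and, where relevant, on the excluded minor. The mesh has a constant factor more processors than the graph has vertices. We control congestion and total length, but not the length of the longest route.

\section{Background}

\begin{table}[t]
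\centering
\caption{Notation}
\begin{tabular}{ll}
\toprule
Symbol & Description\\
\midrule
$\En(G)$ & minimum total edge length in $\Z^2$\\
$\Lambda(\rho)$ & minimum total edge length with vertex radii $\rho$\\
$E^*(G)$ & supremum of $\Lambda(\rho)/\|\rho\|_2$\\
$\Cong_N(G)$ & minimum congestion on the $N\times N$ mesh\\
$w(G)$ & width of $G$ (Section~\ref{sec:width})\\
$B(x,s)$ & open Euclidean disc with center $x$ and radius $s$\\
\bottomrule
\end{tabular}
\end{table}

The letter $C$ and asymptotic notation denote constants that depend only on $\Delta$, unless stated otherwise. They never depend on the threshold $\lambda$ below. We use the following known results.

\subsection{Geometry}

\textbf{Maximal inequality}~\cite{stein}. For a finite measure $\nu$ on the plane and $\lambda>0$, let
\[
U(\nu,\lambda)=\{x:\nu(B(x,s))\le\lambda s^2\text{ for all }s\ge1\}.
\]
This set is closed, and its complement has area $O(\nu(\R^2)/\lambda)$.

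\textbf{Power diagrams}~\cite{aha}. Let $z_1,\dots,z_k$ be distinct points, $Q$ a closed disc, and $A_1,\dots,A_k$ positive numbers that sum to the area of $Q$. There are numbers $c_j$ such that, for each $j$, the set of $y\in Q$ at which $j$ maximizes $z_j\cdot y-c_j$ has area $A_j$.

\textbf{Proximal maps}~\cite{moreau}. If $g:\R^2\to\R$ is convex, then for every $y$ there is a unique $x$ with $y\in x+\partial g(x)$. The map $y\mapsto x$ is $1$-Lipschitz.

\textbf{Adding tracks} (see~\cite[Sec.~1]{matsubayashi}). If $\Delta\le4$, an embedding with congestion $c\ge1$ in the $N\times N$ mesh yields $\Area(G)=O(c^2N^2)$.

\subsection{Excluded Minors}

For every $h$ there are constants $A,\alpha\ge1$ such that the following hold for every connected $K_h$-minor-free graph with $n$ vertices, regardless of its degrees.

\textbf{Spreading weights} (\cite{klpt}, in the form of~\cite[Thm.~2.10]{lee}). For each $\delta\ge n^{-1/2}$ there is $\omega:V\to[0,\infty)$ with $\sum_v\omega_v^2=1$ such that, with edge lengths $(\omega_u+\omega_v)/2$, every ball of radius $\delta$ has at most $A\delta^2n$ vertices.

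\textbf{Padded partitions}~\cite{kpr,rao}. For any nonnegative edge lengths and any $\delta>0$, there is a random partition of $V$ into sets of diameter at most $\delta$ such that each ball of radius $\delta/\alpha$ lies within one part with probability at least $1/2$.

\section{Drawings and Inflation}

We first introduce a continuous version of VLSI layouts that is stable under deformations of the plane.

\subsection{Width}\label{sec:width}

A \textbf{drawing} assigns a point $p(v)\in\R^2$ to each vertex, and a compact connected set $X_e\ni p(u),p(v)$ to each edge $e=uv$. Vertices may coincide. Its \emph{congestion} $\kappa$ is the largest number of sets $X_e$ that meet one closed disc of radius $1$. It has \emph{radius} $R\ge1$ if it lies in a disc of radius $R$. The \textbf{width} $w(G)$ is the infimum of $\kappa R$ over all drawings.

Isolated vertices do not affect the width. Placing everything at one point gives $w(G)\le|E|$. Covering a drawing by $O(R^2)$ unit discs gives $w(G)=\Omega(\sqrt{|E|})$.

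Tile the plane by closed squares, called cells. The cells that meet a compact connected set are connected under side adjacency. Indeed, all cells through a common point are so connected, and two components would therefore split the set into disjoint closed parts.

\begin{lemma}\label{lem:refine}
If $G$ has an edge, it has a drawing of congestion $O(1)$ and radius $O(w(G))$ in which the non-isolated vertices are distinct points of $\Z^2$ and the edges are simple lattice paths.
\end{lemma}
\begin{IEEEproof}
Take a drawing with $\kappa R\le2w(G)$ and use unit cells. Assign each non-isolated vertex to a cell that contains it. A cell meets at most $\kappa$ edges and receives at most $2\kappa$ vertices. Replace it by a block of $3\kappa\times3\kappa$ lattice points. In the block, give each of these edges a private row and a private column, and place each vertex on a private row.

For an edge $e$, take its rows and columns in all blocks, each prolonged through the two neighboring blocks, and add the rows of its endpoints. This set is connected, so it contains a simple path between the endpoints. Every lattice point lies in at most $6+\Delta$ of these sets. The radius is $O(\kappa R)$.
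\end{IEEEproof}

\subsection{Monotone Maps}

Call a continuous map $\Psi:\R^2\to\R^2$ \textbf{monotone} if its \emph{displacement} $\sup_x|\Psi(x)-x|$ is finite and every fiber $\Psi^{-1}(z)$ is nonempty and connected. The preimage of a compact connected set is then compact and connected. To see this, note that a splitting of the preimage into two compact parts cannot split a fiber, so it would split the set. In particular, compositions of monotone maps are monotone.

We \emph{pull back} a drawing by replacing $X_e$ with $\Psi^{-1}(X_e)$ and $p(v)$ with \emph{any} point of $\Psi^{-1}(p(v))$. If $\Psi$ is $2$-Lipschitz, the congestion grows by at most a constant factor. The radius grows by at most the displacement.

The next lemma is a form of Leiserson's slicing~\cite{leiserson}.

\begin{lemma}\label{lem:slice}
Given $b$ vertices of $G$, there is a drawing of congestion $O(1)$ and radius $O(w(G)+b+1)$ in which their heights differ pairwise by at least $1$. Moreover, for every $E_0\subseteq E$,
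\[
w(G)=O\big(w(G-E_0)+|E_0|\big).
\]
\end{lemma}
\begin{IEEEproof}
Start from Lemma~\ref{lem:refine}, or from a single point if there are no edges. At each height occupied by $k$ of the given vertices, insert a horizontal strip of height $k$. Collapsing the strips is a $1$-Lipschitz monotone map of displacement at most $b$. Pull back, and place the $k$ vertices at heights $\frac12,\dots,k-\frac12$ within their strip.

For the second claim, apply the first to $G-E_0$ and the endpoints of $E_0$. Route each edge of $E_0$ along the horizontal lines through its endpoints and a private vertical line, with these vertical lines at unit spacing.
\end{IEEEproof}

\subsection{Inflating Points}

Slicing makes room at a cost equal to the \emph{sum} of the inserted lengths. The key to our results is that their Euclidean norm suffices.

\begin{lemma}[Inflation]\label{lem:inflate}
Let $z_1,\dots,z_k$ be distinct points and $\rho_1,\dots,\rho_k>0$. There is a $2$-Lipschitz monotone map $\Psi$ of displacement $O(\|\rho\|_2)$ such that each fiber $\Psi^{-1}(z_j)$ contains a closed disc of radius $\rho_j$.
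\end{lemma}
\begin{IEEEproof}
We first construct, for $0<\theta\le1/4$, a $(1-\theta)^{-1}$-Lipschitz monotone map of displacement $O(\|\rho\|_2/\theta)$. It provides the required discs except for a set of indices that carries at most $1/16$ of $\sum_j\rho_j^2$.

Put $R_j=\rho_j/\theta$ and $A_j=64\pi R_j^2$. Let $Q$ be the closed disc of area $\sum_jA_j$ around the origin. Take the power diagram with regions $P_j\subseteq Q$ of area $A_j$, and define the convex function
\[
g(x)=\max_{y\in Q}\Big(x\cdot y-\max_j(z_j\cdot y-c_j)\Big).
\]
The subdifferential $\partial g(x)$ is the set of maximizers $y$. It is a nonempty compact convex subset of $Q$, and $\partial g(z_j)=P_j$. The proximal map $\Psi_1$ of $g$ has fibers $x+\partial g(x)$. It is therefore monotone and $1$-Lipschitz, with displacement at most $8\|\rho\|_2/\theta$. Its fibers $z_j+P_j$ are disjoint and have the right areas, but they may be thin.

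Choose $q_j\in z_j+P_j$ uniformly and independently. Discard $j$ if some $i\ne j$ has $R_i\ge R_j$ and $|q_i-q_j|<2R_i$. For fixed $i$ and $q_i$, disjointness of the fibers gives
\[
\sum_{j\ne i}A_j\Pr[q_j\in B(q_i,2R_i)]\le4\pi R_i^2=A_i/16 .
\]
Hence some outcome discards at most $1/16$ of $\sum_jA_j$. The discs $B(q_j,R_j)$ of the remaining indices are disjoint.

Let $\Psi_2$ be the identity outside these discs. Inside $B(q_j,R_j)$, let it act radially by
\[
r\mapsto\max(0,r-\rho_j)/(1-\theta).
\]
This map is monotone and $(1-\theta)^{-1}$-Lipschitz, and its displacement is at most $\max_j\rho_j$. Its fiber over $q_j$ is a disc of radius $\rho_j$. Thus $\Psi_1\circ\Psi_2$ has the stated properties.

Now apply this construction in rounds $i=0,1,\dots$, with radii $2\rho_j$ and $\theta_i=2^{-i-2}$. Each round treats the indices discarded in the previous one, with their points replaced by points of their fibers. Every round serves an index, so the process ends. Let $\Psi$ be the composition, with the map of round $0$ outermost.

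The radii in round $i$ have norm at most $2\cdot4^{-i}\|\rho\|_2$, so the displacements sum to $O(\|\rho\|_2)$. Any composition of consecutive rounds has Lipschitz constant at most $\prod_i(1-\theta_i)^{-1}\le2$ and is surjective. The preimage under the later rounds of a disc of radius $2\rho_j$ therefore contains a disc of radius $\rho_j$.
\end{IEEEproof}

\subsection{Mesh Embeddings}

\begin{lemma}\label{lem:mesh}
There is a constant $C_0$ such that, if $G$ has an edge and $N\ge C_0\sqrt n$, then $\Cong_N(G)=\Theta(1+w(G)/N)$.
\end{lemma}
\begin{IEEEproof}
An embedding with congestion $c$ is a drawing of congestion $O(c)$ and radius $O(N)$. This gives the lower bound.

For the upper bound, take the drawing of Lemma~\ref{lem:refine} and move the isolated vertices to distinct unused points. Let $K=C_1(1+w(G)/N)$, where $C_1$ is a large constant. Inflate every vertex to a disc of radius $K$ and place it at the center. The new drawing has congestion $O(1)$ and radius $O(w(G)+K\sqrt n)$. For large enough $C_1$ and $C_0$, it is covered by an $N\times N$ array of cells of side $K$.

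Vertices are at least $2K$ apart, so no cell contains two of them. An edge that meets a cell must therefore meet its boundary. The boundary is covered by $O(K)$ unit discs, so the cell meets $O(K)$ edges. Identify cells with processors, and route every edge through the cells that it meets.
\end{IEEEproof}

Matsubayashi~\cite[footnote~2]{matsubayashi} asks whether a congestion-one layout on a large grid can always be converted into a layout on a small grid with correspondingly larger congestion. Lemma~\ref{lem:mesh} does this for bounded degree and square grids, at the price of a constant factor in the number of processors.

\section{From Energy to Congestion}

In this section, edges are initially polygonal curves. Their \emph{length measure} $\nu$ is the sum of their arc-length measures, counted with multiplicity.

\subsection{Routing Around Dense Regions}

\begin{lemma}\label{lem:whitney}
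Let $S,\lambda\ge1$. Suppose that $G$ is drawn in a square $\Sigma$ of side $S$, with curves of length at least $1$ each and at most $S^2$ in total. Then $G$ has vertex-disjoint subgraphs $G_j$ whose edges avoid $U=U(\nu,\lambda)$ and which satisfy
\begin{equation}\label{eq:rec}
w(G)^2\le C\Big(\lambda^2S^2+\sum_jw(G_j)^2\Big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
\emph{Regions.} Let $r(x)=\max\{1,\dist(x,U)/100\}$. This function is $\frac1{100}$-Lipschitz. Every point at distance at least $S$ from $\Sigma$ lies in $U$, so $r\le S$ on $\Sigma$. Since $U$ has a point within $100r(x)$ of $x$,
\begin{equation}\label{eq:mass}
\nu\big(B(x,2r(x))\big)\le\lambda\,(102\,r(x))^2 .
\end{equation}

Choose a maximal set of points $z_j\in\Sigma$ whose discs $B(z_j,r_j/3)$ are disjoint, where $r_j=r(z_j)$. Then $\sum_jr_j^2=O(S^2)$. By maximality and the Lipschitz bound, the discs $B(z_j,r_j)$ cover $\Sigma$. If $x\in B(z_j,20r_j)$, then $0.8r_j\le r(x)\le1.2r_j$. Comparing areas shows that each $x$ lies in $O(1)$ of the discs $B(z_j,20r_j)$.

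Averaging over radii and using~\eqref{eq:mass}, choose $s_j\in(r_j,2r_j)$ so that $O(\lambda r_j)$ edges meet the circle of radius $s_j$ around $z_j$. Define the disjoint regions
\[
Z_j=B(z_j,s_j)\setminus\bigcup_{i<j}B(z_i,s_i).
\]
Let $H_j$ consist of the vertices in $Z_j$ and the edges that lie entirely in $Z_j$. Call an edge \emph{external} if it belongs to no $H_j$. An external edge that meets $Z_j$ also meets its boundary, which lies on $O(1)$ of the chosen circles, all of radius $O(r_j)$. So the number $b_j$ of these edges is $O(\lambda r_j)$.

If $r_j>1$, then $Z_j$ avoids $U$. The corresponding graphs $H_j$ are the subgraphs $G_j$ of the statement. If $r_j=1$, then $H_j$ has $O(\lambda)$ edges by~\eqref{eq:mass}, so $w(H_j)=O(\lambda)$. There are $O(S^2)$ regions. It thus suffices to prove~\eqref{eq:rec} with all the $H_j$ in place of the $G_j$.

\emph{External edges.} Put $z_j'=100\lambda z_j$ and $t_j=100\lambda r_j$. The $i$-th external edge that meets $Z_j$ receives the offset $a=it_j/(4b_j)$ and a \emph{figure}. The figure consists of the circle of radius $a$ around $z_j'$, together with its tangent segments at the top and at the right, each extending $10t_j$ in both directions.

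For fixed $j$, the offsets are $\Omega(1)$ apart, and the figures lie in $B(z_j',11t_j)$. By the bounded overlap above, a unit disc meets $O(1)$ figures in total.

If the closures of $Z_j$ and $Z_k$ meet, then $r_j/r_k\le51/49$ and $|z_j-z_k|\le5\min(r_j,r_k)$. The horizontal segment of any figure at $j$ then crosses the vertical segment of any figure at $k$. Since the curve of an external edge $e$ is connected, the union $Y_e$ of its figures is connected.

\emph{Inserting the subgraphs.} By Lemma~\ref{lem:slice}, draw $H_j$ with congestion $O(1)$ and radius $\rho_j=O(w(H_j)+b_j+1)$, so that the endpoints of external edges have heights at least $1$ apart. Apply Lemma~\ref{lem:inflate} to the points $z_j'$ and the radii $\rho_j$. Place the drawing of $H_j$ in the disc inside $\Psi^{-1}(z_j')$.

Let $e$ be an external edge with an endpoint $v$ in $H_j$, and let $a$ be its offset at $j$. Follow the horizontal ray from $v$ to the right. Along it, $|\Psi(x)-z_j'|$ starts at $0$ and tends to infinity. Stop when it first equals $a$. The resulting \emph{connector} ends in $\Psi^{-1}(Y_e)$. Draw $e$ as $\Psi^{-1}(Y_e)$ together with its two connectors. This set is connected.

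The sets $\Psi^{-1}(Y_e)$ have congestion $O(1)$. The map $\Psi$ sends the drawing of $H_j$ and its connectors into the closed disc of radius $t_j/4$ around $z_j'$. These discs are more than $4$ apart, and $\Psi$ is $2$-Lipschitz. Hence a unit disc meets such objects for only one $j$, and it meets $O(1)$ of them.

The whole drawing has congestion $O(1)$ and radius $O(\lambda S+\|\rho\|_2)$. Finally, $\|\rho\|_2^2=O(\lambda^2S^2+\sum_jw(H_j)^2)$.
\end{IEEEproof}

\subsection{The Decomposition}

We now start from an arbitrary packing, which need not fit in a small square, and show that the remaining subgraphs occupy little of its area.

\begin{lemma}\label{lem:main}
Let $\rho_v\in\{0\}\cup[1,\infty)$ for all $v$. Let $S,\lambda\ge1$ with $S^2\ge\Lambda(\rho)+\|\rho\|_2^2+|E|$. Then $G$ has vertex-disjoint subgraphs $G_j$ that satisfy~\eqref{eq:rec} and
\[
\sum_j\sum_{v\in V(G_j)}\rho_v^2\le CS^2/\lambda .
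\]
\end{lemma}
\begin{IEEEproof}
Take an optimal packing $p$. Draw each edge as a straight segment with an added round trip of length $1$. The length measure $\nu_0$ has mass at most $S^2$. Call $v$ \emph{good} if its disc contains a point $q_v\in U(\nu_0,\lambda)$. The other discs are disjoint subsets of the complement of $U(\nu_0,\lambda)$. By the maximal inequality, they contribute $O(S^2/\lambda)$ to $\sum_v\rho_v^2$.

For every good $v$, add to each edge at $v$ a straight round trip from $p(v)$ to $q_v$. These detours have total length $O(\sum_v\rho_v)=O(S^2)$. Their length inside any $B(x,s)$ with $s\ge1$ is $O(s^2)$. Indeed, the discs of radius at most $s$ that meet $B(x,s)$ satisfy $\sum\rho_v\le\sum\rho_v^2\le9s^2$. At most nine larger discs meet it, and each contributes $O(s)$. So the new length measure $\nu$ has mass $O(S^2)$, and $q_v\in U(\nu,C\lambda)$ for all good $v$.

Take a randomly shifted grid of squares of side $S$. A curve of length $l$ meets a grid line with probability at most $2l/S$. Fix a shift for which the set $E_0$ of edges that meet grid lines has size $O(S)$. By Lemma~\ref{lem:slice}, it suffices to prove~\eqref{eq:rec} for $G-E_0$.

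Translate each grid square, with its vertices and remaining edges, so that its lower left corner is uniform in $[0,S]^2$. Do this independently for all squares. The result is a drawing of $G-E_0$ in $[0,2S]^2$, with length measure $\nu'$.

Consider a good vertex $v$ with a remaining edge, and let $q_v'$ be the translate of $q_v$. The square of $v$ contributes at most $C\lambda s^2$ to $\nu'(B(q_v',s))$ for every $s\ge1$. Condition on the translations of all other squares. Their measure has mass $O(S^2)$, and $q_v'$ is still uniform on a square of area $S^2$. The maximal inequality gives
\[
\Pr\big[q_v'\notin U(\nu',(C+1)\lambda)\big]=O(1/\lambda).
\]

Apply Lemma~\ref{lem:whitney} with side $O(S)$ and threshold $(C+1)\lambda$, and delete isolated vertices from the resulting $G_j$. Every edge at a good vertex $v$ passes through $q_v'$. Hence $v$ belongs to some $G_j$ with probability $O(1/\lambda)$. The expected contribution of the good vertices is $O(\|\rho\|_2^2/\lambda)$, and some outcome attains this bound.
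\end{IEEEproof}

\subsection{Classes Closed Under Subgraphs}

An \textbf{$\varepsilon$-layout} of a graph $H$ is a map $V(H)\to\Z^2$ that is injective after the removal of at most $\varepsilon|V(H)|$ vertices. Its \emph{length} is the sum of the Manhattan lengths of all edges.

\begin{lemma}\label{lem:hered}
There is $\varepsilon_0=\varepsilon_0(\Delta)>0$ with the following property. If $K\ge1$ and every subgraph $H$ of $G$ has an $\varepsilon_0$-layout of length at most $K|V(H)|$, then $w(G)=O(K\sqrt n)$.
\end{lemma}
\begin{IEEEproof}
Scale the layout of $G$ by $2K$. Give radius $0$ to the removed vertices and radius $K$ to the others. Lemma~\ref{lem:main} applies with $S^2=(3+\Delta)K^2n$. For a constant $C\ge1$, it yields subgraphs with at most $(C/\lambda+\varepsilon_0)n$ vertices in total and
\[
w(G)^2\le C\lambda^2K^2n+C\sum_jw(G_j)^2 .
\]
Choose $\lambda=4C^2$ and $\varepsilon_0=1/(4C)$. The subgraphs then have at most $n/(2C)$ vertices in total. Induction on $n$ gives $w(G)^2\le2C\lambda^2K^2n$.
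\end{IEEEproof}

\begin{corollary}\label{cor:wire}
If $G$ has a drawing of congestion $O(1)$ by simple lattice paths of positive length and total length $l$, then $w(G)^2=O(l)$. If $\Delta\le4$, then $\Area(G)=\Theta(w(G)^2+n)$.
\end{corollary}
\begin{IEEEproof}
Delete isolated vertices and subdivide every edge at the lattice points of its path. The new graph $G'$ has $O(l)$ vertices, with $O(1)$ at each point. After refining the lattice by a constant factor, they occupy distinct points and every edge has length $O(1)$. Lemma~\ref{lem:hered} applies with $K=O(1)$, and $w(G)\le w(G')$.

A VLSI layout is such a drawing with $l\le2\Area(G)$, and $\Area(G)\ge n$. Conversely, adding tracks to the drawing of Lemma~\ref{lem:refine} gives area $O(w(G)^2)$, and isolated vertices need $O(n)$ more.
\end{IEEEproof}

Write $\Cong(H)$ for $\Cong_N(H)$ with $N=\lceil C_0\sqrt{|V(H)|}\rceil$. For a class $\mathcal C$, let $e(n)$, $c(n)$ and $a(n)$ be the maxima of
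\[
\En(H)/|V(H)|,\qquad\Cong(H),\qquad\Area(H)/|V(H)|
\]
over the nonempty graphs $H\in\mathcal C$ with at most $n$ vertices.

\begin{theorem}\label{thm:class}
Let $\mathcal C$ be a class of graphs of maximum degree at most $\Delta$ that is closed under subgraphs and contains a graph with an edge. For $n\ge2$, we have $c(n)=\Theta(e(n))$. If $\Delta\le4$, also $a(n)=\Theta(e(n)^2)$. The constants depend only on $\Delta$.
\end{theorem}
\begin{IEEEproof}
We have $e(n)\ge1/2$. Let $H\in\mathcal C$ have $k\le n$ vertices. Lemma~\ref{lem:hered} gives $w(H)=O(e(n)\sqrt k)$. The upper bounds on $c(n)$ and $a(n)$ follow from Lemma~\ref{lem:mesh} and Corollary~\ref{cor:wire}.

Conversely, the mesh for $H$ has $O(k)$ links, so $\En(H)=O(k\,\Cong(H))$. For $\Delta\le4$, the same two results give $\Cong(H)^2=O(\Area(H)/k)$.
\end{IEEEproof}

\subsection{Single Graphs}

To treat one graph, we need vertex sizes under which a subgraph of small total size also has small width. The wire lengths in an optimal drawing provide them.

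\begin{theorem}\label{thm:single}
Let $G$ have maximum degree at most $\Delta$ and no isolated vertices. Then $w(G)=\Theta(E^*(G))$. Consequently,
\[
\Cong_N(G)=\Theta\big(1+E^*(G)/N\big)\quad\text{for all }N\ge C_0\sqrt n,
\]
and $\Area(G)=\Theta(E^*(G)^2)$ if $\Delta\le4$. The constants depend only on $\Delta$.
\end{theorem}
\begin{IEEEproof}
Write $w=w(G)$ and $X=E^*(G)$, and fix the drawing of Lemma~\ref{lem:refine}.

We first show $X=O(w)$. As $\Lambda$ is homogeneous, it suffices to consider $\|\rho\|_2=w$. Inflate each vertex with $\rho_v>0$ to a disc of radius $\rho_v$ and place it at the center. This gives a packing $p$ and a drawing of congestion $O(1)$ and radius $O(w)$. An edge $uv$ meets at least $|p(u)-p(v)|/\sqrt2$ unit cells. There are $O(w^2)$ cells, and each meets $O(1)$ edges. Hence $\Lambda(\rho)=O(w^2)=O(w\|\rho\|_2)$.

For the converse, let $m(e)$ be the length of $e$ in the fixed drawing, and extend $m$ additively to edge sets. Then $m(E)=O(w^2)$. By Corollary~\ref{cor:wire}, every subgraph $H$ satisfies
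\begin{equation}\label{eq:dom}
w(H)^2=O\big(m(E(H))\big).
\end{equation}
Taking all radii equal to $1$ shows $X\ge2|E|/\sqrt n\ge\sqrt n$. Now set
\[
\rho_v^2=1+\frac{X^2}{2m(E)}\sum_{e\ni v}m(e).
\]
Then $\|\rho\|_2^2\le2X^2$ and $\Lambda(\rho)\le\sqrt2X^2$. Lemma~\ref{lem:main} applies with $S^2=(4+\Delta)X^2$. Its subgraphs carry $O(X^2/\lambda)$ of $\sum_v\rho_v^2$, so
\[
\sum_jm(E(G_j))=O(m(E)/\lambda)=O(w^2/\lambda).
\]
Combining \eqref{eq:rec} and \eqref{eq:dom} gives $w^2\le C\lambda^2X^2+Cw^2/\lambda$. With $\lambda=2C$, we obtain $w=O(X)$.

The remaining claims follow from Lemma~\ref{lem:mesh}, Corollary~\ref{cor:wire}, and $X\ge\sqrt n$.
\end{IEEEproof}

\section{Minor-Free Graphs}

In this section, constants may also depend on the excluded minor $K_h$, where $h\ge3$.

\begin{theorem}\label{thm:minor}
Every $K_h$-minor-free graph with $n\ge16$ vertices and maximum degree at most $\Delta$ embeds in a mesh with $O(n)$ processors with congestion $O(\sqrt{\log n}\log\log n)$. The routes have total length $O(n\sqrt{\log n}\log\log n)$. If $\Delta\le4$, the graph has area $O(n\log n\,(\log\log n)^2)$.
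\end{theorem}

By Lemma~\ref{lem:hered}, it suffices to construct short $\varepsilon_0$-layouts. For this purpose we may assume that $G$ is connected. Joining its components in a path adds at most $2$ to the degrees and creates no $K_h$ minor.

We represent each vertex by a Gaussian cloud on a torus. Initially, the clouds are so wide that their total density is almost uniform. We repeatedly halve their variance and move their centers so that the density hardly changes. The cost is measured by the form
\[
D(f,g)=\sum_{uv\in E}(f(u)-f(v))\cdot(g(u)-g(v)),
\]
and we write $D(f)=D(f,f)$.

\subsection{Available Directions}

The graph supplies many directions in which vertices can move cheaply.

\begin{lemma}\label{lem:smooth}
There is a constant $\beta\ge1$ with the following property. Let $\mu:V\to[0,1]$, let $M=\sum_v\mu_v$, and let $d$ be an integer with $1\le d\le M/\beta$. There is a $d$-dimensional subspace of $\R^V$ in which every $\varphi\ne0$ satisfies $\sum_v\mu_v\varphi_v^2>0$ and
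\[
D(\varphi)\le\frac{\beta d}{M}\sum_v\mu_v\varphi_v^2 .
\]
\end{lemma}
This is a weighted version of the eigenvalue bound of~\cite{klpt}. We prove it in Appendix~\ref{app}.

Only a few directions change the density appreciably. Let $L=\lceil\sqrt n\rceil$, and let $\gamma_a$ be the density of the Gaussian with covariance $aI$, wrapped onto the torus $(\R/L\Z)^2$. Its Fourier coefficient at $\xi\in(2\pi/L)\Z^2$ is $e^{-a|\xi|^2/2}$, and $\partial_a\gamma_a=\frac12\nabla^2\gamma_a$. For a function $F$ on the torus, put
\[
\|F\|_*^2=\sum_\xi|\hat F(\xi)|^2=L^2\|F\|_2^2\ge\|F\|_1^2 .
\]
For centers $f:V\to\R^2$ and variances $a_v$, define
\begin{align*}
F[f,a](x)&=\sum_v\gamma_{a_v}(x-f(v)),\\
(J\zeta)(x)&=\sum_v\zeta_v\nabla\gamma_{a_v}(x-f(v))\qquad(\zeta\in\R^V).
\end{align*}

\begin{lemma}\label{lem:few}
Let $\ell\ge1$, $0<\sigma^2\le\ell L^2$, and $a_v\ge\sigma^2$ for all $v$. On a subspace of $\R^V$ of codimension $O(\ell n/\sigma^2)$,
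\[
\|J\zeta\|_*^2\le e^{-\ell}n\sigma^{-2}\|\zeta\|_2^2 .
\]
\end{lemma}
\begin{IEEEproof}
Let $d_0=\ell L^2/\sigma^2\ge1$. There are $O(d_0)$ frequencies with $\sigma^2|\xi|^2\le4\ell$. We make their coefficients in $J\zeta$ vanish by $O(d_0)$ linear conditions. The other frequencies define a positive semidefinite quadratic form in $\zeta$ with trace at most
\begin{align*}
n\sum_{\sigma^2|\xi|^2>4\ell}|\xi|^2e^{-\sigma^2|\xi|^2}
&\le Cn\sigma^{-2}e^{-\ell}\sum_\xi e^{-\sigma^2|\xi|^2/4}\\
&=O(n\sigma^{-2}e^{-\ell}d_0).
\end{align*}
So $O(d_0)$ of its eigenvalues exceed $n\sigma^{-2}e^{-\ell}$. Require $\zeta$ to be orthogonal to their eigenvectors.
\end{IEEEproof}

\subsection{Halving the Variance}

\begin{lemma}\label{lem:half}
There is a constant $C_2$ with the following property. Let $0<\eta\le1/2$, $\ell=3\ln(1/\eta)$, and $C_2\ell/\eta\le\sigma^2\le\ell L^2$. For every $f:V\to\R^2$ there is $f':V\to\R^2$ with
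\begin{gather*}
D(f')\le D(f)+O(\ell^2n),\\
\|F[f',\sigma^2]-F[f,2\sigma^2]\|_1=O(\eta n).
\end{gather*}
\end{lemma}
\begin{IEEEproof}
Choose $C_1$ and an integer $d\le C_1\ell n/\sigma^2$ that exceeds the codimension bound of Lemma~\ref{lem:few} by at least $3$. Put $C_2=\beta C_1$ and $\Gamma=4(\beta C_1\ell+1)n$.

Consider pairs $(g,t)$ with $t\in[0,1]^V$ and $g:V\to\R^2$, where each coordinate of $g$ is $D$-orthogonal to both coordinates of $f$. Vertex $v$ has center $f(v)+g(v)$ and variance $a_v=\sigma^2(1+t_v^2)$. Write
\[
Y=F[f+g,a]-F[f,2\sigma^2],\qquad M=\sum_vt_v^2,
\]
and minimize the potential
\[
\Phi=D(g)+2\sigma^2D(t)+\frac{e^\ell}{n}\|Y\|_*^2+\Gamma\ln\Big(\frac Mn+\eta\Big).
\]
A minimizer exists. Indeed, $\Phi$ is continuous and invariant under translating $g$ by $L\Z^2$, and its sublevel sets are compact modulo these translations because $G$ is connected. Comparing with $g=0$ and $t=1$ shows that the minimizer satisfies
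\begin{equation}\label{eq:pot}
D(g)+\frac{e^\ell}{n}\|Y\|_*^2\le\Gamma\ln(2/\eta)=O(\ell^2n).
\end{equation}

We claim that it also satisfies $M<\eta n$. Suppose not. Then $d\le M/\beta$, so Lemma~\ref{lem:smooth} applies with $\mu_v=t_v^2$. By counting dimensions, its subspace contains $\varphi\ne0$ such that $\zeta_v=\sigma t_v\varphi_v$ lies in the subspace of Lemma~\ref{lem:few}, for the current centers and variances, and is $D$-orthogonal to both coordinates of $f$. Let $Z=\sum_vt_v^2\varphi_v^2>0$.

For small $s>0$ and each of the four axis directions $\mathbf u$, make the feasible change
\[
g(v)\leftarrow g(v)+s\zeta_v\mathbf u,\qquad t_v\leftarrow t_v\sqrt{1-s^2\varphi_v^2/2}.
\]
It reduces $a_v$ by $s^2\zeta_v^2/2$. Average the change in $\Phi$ over $\mathbf u$. The terms linear in $s$ cancel, and we compute the coefficient of $s^2$.

The first two terms of $\Phi$ contribute
\begin{align*}
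\sigma^2\big(D(t\varphi)-D(t,t\varphi^2)\big)
&=\sigma^2\sum_{uv\in E}t_ut_v(\varphi_u-\varphi_v)^2\\
&\le\sigma^2D(\varphi)\le\beta C_1\ell n\,Z/M .
\end{align*}
The function $Y$ changes by
\[
-s\,\mathbf u\cdot J\zeta+s^2\sum_v\zeta_v^2\Big(\tfrac12\partial_{\mathbf u}^2-\tfrac14\nabla^2\Big)\gamma_{a_v}(\cdot-f(v)-g(v))
\]
up to $O(s^3)$. The second-order term averages to zero over $\mathbf u$. So the third term of $\Phi$ contributes
\[
\frac{e^\ell}{2n}\|J\zeta\|_*^2\le\frac Z2\le\frac{nZ}{2M}.
\]
The last term contributes $-\Gamma Z/(2(M+\eta n))\le-\Gamma Z/(4M)$. The sum is at most $-nZ/(2M)<0$. One of the four changes therefore decreases $\Phi$ for small $s$, a contradiction.

Set $f'=f+g$. Orthogonality gives $D(f')=D(f)+D(g)$, so the first claim follows from~\eqref{eq:pot}. The same inequality gives
\[
\|Y\|_1^2=O(\eta^3\ell^2n^2)=O(\eta^2n^2).
\]
Finally, $\|\partial_a\gamma_a\|_1\le2/a$. Lowering every $a_v$ to $\sigma^2$ thus changes the density by at most $2M<2\eta n$ in $L^1$.
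\end{IEEEproof}

\subsection{Creating the Layout}

\begin{lemma}\label{lem:near}
For fixed $0<\varepsilon<1$ and $n\ge16$, the graph $G$ has an $\varepsilon$-layout of length $O(n\sqrt{\log n}\log\log n)$. The constant depends on $\varepsilon$.
\end{lemma}
\begin{IEEEproof}
We may assume that $n$ is large. Let $\eta=c\varepsilon/\ln n$ for a small constant $c$, so that $\ell=3\ln(1/\eta)=O(\log\log n)$. Start with $f=0$ and the common variance $\ell L^2$. The Fourier coefficients show that the density is within $O(\eta n)$ of the constant $n/L^2$ in $L^1$.

Apply Lemma~\ref{lem:half} as long as its hypothesis holds. After $O(\log n)$ steps, the common variance is $a=O(\ell/\eta)=O(\log n\log\log n)$. For small enough $c$,
\[
D(f)=O(\ell^2n\log n),\qquad\|F[f,a]-n/L^2\|_1\le\varepsilon n .
\]
By Cauchy--Schwarz, $\sum_{uv\in E}|f(u)-f(v)|=O(\ell n\sqrt{\log n})$.

For a lattice point $z$ of the torus, let $x_{vz}$ be the mass of the cloud of $v$ in the unit square around $z$, and put $y_z=\sum_vx_{vz}$. Then $\sum_z\max(y_z-1,0)\le\varepsilon n$. This fractional assignment moves the vertices from their centers by a total distance $O(n(\sqrt a+1))$.

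By integrality of the transportation polytope, an integral assignment of no greater cost sends at most $\lceil y_z\rceil$ vertices to each $z$. After the removal of at most $\varepsilon n$ vertices, at most two remain at each point. The total edge length on the torus is $O(\ell n\sqrt{\log n})$.

Fold the torus into the plane by applying $x\mapsto\dist(x,L\Z)$ to each coordinate. This increases no distance and leaves at most eight of the remaining vertices at each point. Multiply the coordinates by $3$, and separate these vertices by offsets in $\{0,1,2\}^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:minor}]
Apply Lemma~\ref{lem:near} with $\varepsilon=\varepsilon_0$ to all subgraphs of $G$. Those with fewer than $16$ vertices have layouts of length $O(1)$. Lemma~\ref{lem:hered} gives $w(G)=O(\sqrt{n\log n}\log\log n)$. Now use Lemma~\ref{lem:mesh} and Corollary~\ref{cor:wire}. The total length is at most the congestion times the number of links.
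\end{IEEEproof}

\subsection{Lower Bound}

The following construction is a variant of Leighton's tree of meshes~\cite{leighton}. We bound its energy directly, with no restriction on congestion or on the size of the grid.

\begin{theorem}\label{thm:lower}
For every $k\ge1$, there is a planar graph of maximum degree at most $4$ with $n=(k+1)4^k$ vertices and energy $\Omega(n\sqrt{\log n})$.
\end{theorem}
\begin{IEEEproof}
A \emph{block} of level $j$ is a $2^j\times2^j$ grid graph. Start with one block of level $k$. Give each block of level $j\ge1$ four children of level $j-1$. Match their top rows, in order, to the two halves of its left column and the two halves of its right column. The graph is planar, has degree at most $4$, and has $4^k$ vertices on each level.

Fix an injective map $p$ into $\Z^2$. Let $E_j$ be the total length of the edges in the blocks of level $j$ and in the matchings to their children. For a block $P$, let $\bar p(P)$ be its mean position and $l(P)$ the length of its edges.

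Join two uniform vertices of a level-$j$ block $P$ by a path along one row and one column. Each edge is used with probability $O(2^{-j})$, so
\[
\sum_{v\in P}|p(v)-\bar p(P)|=O(2^jl(P)).
\]
Similarly, join uniform vertices of $P$ and of a child $Q$ through a uniform edge of their matching. If the matching has total length $l(P,Q)$, this gives
\[
|\bar p(P)-\bar p(Q)|=O\big(2^{-j}(l(P)+l(Q)+l(P,Q))\big).
\]

Fix $i\le j$. A block of level $m\ge i$ has $4^m$ vertices of level $i$ in its subtree. By the two estimates, the distances from the level-$i$ vertices to the means of their level-$j$ ancestors sum to $O(\sum_{m\le j}2^mE_m)$.

On the other hand, each of the $4^{k-j}$ blocks of level $j\ge1$ has $q=(j+1)4^j$ vertices in its subtree. They occupy distinct lattice points, so their distances from any point sum to $\Omega(q^{3/2})$. Summing over $i\le j$ and dividing by $(j+1)2^j$ yields
\[
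\sum_{m\le j}2^{m-j}E_m=\Omega\big(4^k\sqrt{j+1}\big).
\]
Summing over $j=1,\dots,k$ gives $\sum_mE_m=\Omega(4^kk^{3/2})$.
\end{IEEEproof}

\begin{corollary}\label{cor:tri}
Fix $\Delta\ge4$. Let $\mathcal C$ consist of the graphs of maximum degree at most $\Delta$ in a minor-closed class $\mathcal F$ that contains a graph with an edge. Then both $e(n)$ and $c(n)$ are
\begin{itemize}
\item $\Theta(1)$ if $\mathcal F$ omits a planar graph;
\item $\Theta(\sqrt n)$ if $\mathcal F$ contains all graphs;
\item $\Omega(\sqrt{\log n})$ and $O(\sqrt{\log n}\log\log n)$ otherwise.
\end{itemize}
The constants may depend on $\mathcal F$.
\end{corollary}
\begin{IEEEproof}
By Theorem~\ref{thm:class}, it suffices to bound either quantity. In the first case, the treewidth is bounded~\cite{rs}, so the congestion is $O(1)$~\cite[Cor.~2]{matsubayashi}. In the second, every graph has energy $O(n^{3/2})$, and bounded-degree expanders have congestion $\Omega(\sqrt n)$. The third case follows from Theorems~\ref{thm:minor} and~\ref{thm:lower}.
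\end{IEEEproof}

\section{Conclusion}

For local messaging on bounded-degree graphs, the energy of the spatial computer model captures congestion up to constant factors. For a class closed under subgraphs this holds directly in the worst case, and for a single graph it holds once vertices are given sizes. It therefore suffices to design placements with short edges on average, even if a small fraction of the vertices collide. For minor-closed classes, this approach determines the worst-case energy and congestion up to a factor $\log\log n$.

We have not removed this factor, nor shown how to compute the layouts efficiently. It would also be useful to know whether the equivalence holds on a mesh with exactly one processor per vertex, and whether it extends to three-dimensional meshes.

\appendices
\section{Proof of Lemma~\ref{lem:smooth}}\label{app}

We follow the proof of~\cite[Thm.~2.3]{klpt}, using leaves to represent the weights.

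\begin{IEEEproof}
Let $\delta^2=1/(96Ad)$. Attach $\lfloor k\mu_v\rfloor$ leaves to every vertex $v$, where $k$ is large. The new graph is $K_h$-minor-free and has between $kM$ and $2kM$ vertices. Take its spreading weight $\omega$ for the radius $\delta$, and measure distances by the corresponding edge lengths.

Call a vertex \emph{light} if $\omega_v\le\delta/4$. At most $16/\delta^2=1536Ad$ vertices are not light. Let $\mu'$ be the restriction of $\mu$ to the light vertices of $G$. If $\beta\ge3072A$, then $\mu'(V)\ge M/2$.

Let $W\subseteq V$ have diameter at most $\delta/2$. The light leaves attached to light vertices of $W$ lie in one ball of radius $\delta$. Hence
\[
k\mu'(W)-n-16/\delta^2\le2A\delta^2kM .
\]
For large $k$, this gives $\mu'(W)\le3A\delta^2M=M/(32d)$.

Put $\delta'=\delta/(2\alpha)$. Call a vertex of $G$ \emph{padded} in a partition if its ball of radius $\delta'$ lies in one part. Some partition of $V$ into sets of diameter at most $\delta/2$ has padded vertices of total $\mu'$-mass at least $M/4$. Each part has $\mu'$-mass at most $M/(32d)$. We can therefore greedily form $2d$ disjoint groups of parts, each with padded mass between $M/(16d)$ and $3M/(32d)$.

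Let $P_i$ be the set of padded vertices in group $i$, and define
\[
\varphi_i(v)=\max\{0,\,1-\dist(v,P_i)/\delta'\}.
\]
These functions have disjoint supports and satisfy $\sum_v\mu_v\varphi_i(v)^2\ge M/(16d)$. Each edge touches at most two supports, so
\[
\sum_{i=1}^{2d}D(\varphi_i)\le\frac{2}{\delta'^2}\sum_{uv\in E}\Big(\frac{\omega_u+\omega_v}2\Big)^2\le\frac{\Delta}{\delta'^2}=O(d).
\]
Thus $d$ of the functions have $D(\varphi_i)=O(1)$. For a combination $\varphi=\sum_ic_i\varphi_i$ of these,
\begin{gather*}
D(\varphi)\le2\sum_ic_i^2D(\varphi_i)=O\Big(\sum_ic_i^2\Big),\\
\sum_v\mu_v\varphi_v^2\ge\frac{M}{16d}\sum_ic_i^2 .
\end{gather*}
The lemma follows for a sufficiently large constant $\beta$.
\end{IEEEproof}

\end{document}
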